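# A short proof for the forward–backward algorithm in minimum-time velocity planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Consolini, Locatelli, Minari and Piazzi plans a velocity profile as the minimum of a forward pass and a backward pass. Their main theorem states that, for monotone constraints between consecutive samples, this minimum decides feasibility and, in the feasible case, is the greatest feasible vector and hence optimal. The printed statement lacks a hypothesis, as the authors acknowledged in a corrigendum. This note proves it under two assumptions: the suprema defining the one-step maps are attained, and the acceleration and braking constraints are compatible. The proof consists of one induction and one cancellation. Both assumptions hold in the vehicle problem, and neither can be dropped. Under the first assumption alone, the same computation identifies exactly the instances for which the theorem is true.

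*Keywords:* Optimization; Motion planning; Minimum-time problems; Monotone constraints

## 1. Introduction

Once the path of an autonomous vehicle has been chosen, one must decide how fast to travel along it. After the path is sampled by arc length, the limits on speed and normal acceleration bound the individual samples, and the limits on longitudinal acceleration couple consecutive ones. Consolini et al. [1] solve the resulting problem, and a monotone generalization of it, by taking the minimum of two independent passes. Their main result, Theorem 2 of [1], is derived from seven propositions on three operators over a complete lattice, using the Knaster–Tarski theorem. A corrigendum [2] adds a missing assumption.

The closest earlier argument, and the shortest I know, is Proposition 5 of [3]. It concerns a different algorithm, whose backward pass starts from the result of the forward pass. It assumes zero lower bounds and concave increasing maps that are positive at zero, so infeasibility does not arise. It takes the existence of a greatest feasible vector from a separate proposition and then studies fixed points of compositions of the maps. Remark 1 of [3] notes that the fixed points disappear under a *superiority condition*.

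A continuous version of the theorem, for additive constraints, is proved in [4] through an explicit infimum formula, a triangle inequality and again Knaster–Tarski. Two-pass methods for additive constraints are much older, for instance in distance transforms [5]. Backward–forward methods based on reachability are studied in [6,7]. The existence of a greatest feasible vector can be obtained from compactness and closure under maxima, as in [8], but this does not identify it with the output of the algorithm. Related treatments appear in [9,10], whose proofs I have not examined.

The proof given here rests on one observation: **in two consecutive components of the output, the upper bounds cancel.** These components are then expressed through just two numbers, one from each pass, and each constraint is checked in one line. No operators, fixed points, concavity or prior existence theorem are needed. Two ingredients are not new. The comparison of a feasible vector with each pass is standard, and a monotone map is already distributed over a minimum in [1, Proposition 2] and [3, Eq. (40)]. The latter also uses a lower bound on a composition of the two maps. The contribution is the cancellation, which makes this estimate apply directly to two independent passes.

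Theorem 2 of [1] is false as printed (Examples 1 and 2), so it is proved here under an attainment assumption and a compatibility assumption. The formula added in [2] was not available to me. Theorem 3 makes the comparison unnecessary: given attainment, which [1] uses tacitly, it characterizes all the instances for which the conclusions hold.

*Paper organization:* Section 2 states the problems. Section 3 contains the algorithm and the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Section 6.

*Notation:* We write $a\wedge b=\min\{a,b\}$ and $\bar{\mathbb R}=\mathbb R\cup\{\pm\infty\}$, with $\sup\emptyset=-\infty$. Inequalities and minima of vectors are taken component by component. Throughout, $n\ge2$.

## 2. Motivation and problem formulation

Let $v_i$ be the speed at the $i$th sample. The data are speed limits $\bar v_i$, boundary speeds $v_s\in[0,\bar v_1]$ and $v_f\in[0,\bar v_n]$, and constants $l_B<0<u_B$.

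**Problem 1** (*Vehicle problem*). Minimize $\sum_{i=1}^{n-1}(v_i+v_{i+1})^{-1}$, where $1/0=+\infty$, subject to
$$v_1=v_s,\qquad v_n=v_f,\qquad 0\le v_i\le\bar v_i,\qquad l_B\le v_{i+1}^2-v_i^2\le u_B .$$

The main theorem of [1] concerns the following generalization, which is Problem 5 there.

**Problem 2** (*Generalized problem*). Given $\mathbf v^-,\mathbf v^+\in\mathbb R^n$, minimize $J(\mathbf v)$ over $\mathbf v\in\mathbb R^n$ subject to
$$\mathbf v^-\le\mathbf v\le\mathbf v^+,\tag{1}$$
$$g_{i+1}(v_i,v_{i+1})\le0,\qquad r_i(v_i,v_{i+1})\le0,\qquad i=1,\dots,n-1.\tag{2}$$

Here $J:\mathbb R^n\to\bar{\mathbb R}$ is nonincreasing. The functions $g_i(x,y)$ and $r_i(x,y)$ may be vector valued. Each $g_i$ is nonincreasing in $x$ and nondecreasing in $y$, and each $r_i$ is nondecreasing in $x$ and nonincreasing in $y$. The upper bound in (1) is non-strict, as in Remark 1 and Proposition 5 of [1].

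For real arguments, define the one-step maps
$$\gamma_i(x)=\sup\{y\in\mathbb R: g_i(x,y)\le0\},\qquad \rho_i(y)=\sup\{x\in\mathbb R: r_i(x,y)\le0\},$$
and let both maps fix $-\infty$ and $+\infty$. The sets grow with the argument, so the maps are nondecreasing on $\bar{\mathbb R}$.

**Assumption 1** (*Attainment*). These suprema are attained whenever they are finite.

This holds, for example, if $g_i$ and $r_i$ are continuous. It is used in the proof of Proposition 5 of [1], where the supremum is written as a maximum. Each of the sets above is closed downward, so under Assumption 1 the constraints (2) on a real vector are equivalent to
$$v_{i+1}\le\gamma_{i+1}(v_i),\qquad v_i\le\rho_i(v_{i+1}),\qquad i=1,\dots,n-1.\tag{3}$$

**Assumption 2** (*Compatibility*). For $i=1,\dots,n-1$, all $x\in[v_i^-,v_i^+]$ and all $y\in[v_{i+1}^-,v_{i+1}^+]$,
$$\gamma_{i+1}(\rho_i(y))\ge y,\qquad \rho_i(\gamma_{i+1}(x))\ge x .$$

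In words, a step of full braking respects the acceleration limit, and a step of full acceleration respects the braking limit.

**Remark 1.** Assumption 2 follows from the superiority condition, even in the non-strict form $\gamma_i(t)\ge t$, $\rho_i(t)\ge t$ on an interval containing all the bounds. Indeed, then $\gamma_{i+1}(\rho_i(y))\ge\gamma_{i+1}(y)\ge y$, and symmetrically. In particular, it holds if $g_i(t,t)\le0$ and $r_i(t,t)\le0$ on such an interval. Example 3 shows that it is strictly weaker than superiority.

## 3. The linear-time algorithm

**Algorithm 1** (Algorithm 2 of [1]).

1. *Forward pass:* set $f_1=v_1^+$ and $f_{i+1}=\gamma_{i+1}(f_i)\wedge v_{i+1}^+$ for $i=1,\dots,n-1$.
2. *Backward pass:* set $b_n=v_n^+$ and $b_i=\rho_i(b_{i+1})\wedge v_i^+$ for $i=n-1,\dots,1$.
3. Return $\mathbf v^*=\mathbf f\wedge\mathbf b$, and report feasibility exactly when $\mathbf v^*\ge\mathbf v^-$.

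The next two statements correspond to Theorems 2 and 3 of [1].

**Theorem 1.** *Under Assumptions 1 and 2:*

(i) *Problem 2 is feasible if and only if $\mathbf v^*\ge\mathbf v^-$.*

(ii) *If Problem 2 is feasible, then $\mathbf v^*$ is an optimal solution. It is the only one when $J$ is strictly decreasing.*

(iii) *If Problem 2 is feasible, then $\mathbf v^*$ is feasible and $\mathbf v\le\mathbf v^*$ for every feasible $\mathbf v$.*

**Proof.** See Section 6.1.

**Theorem 2.** *Count each comparison and each evaluation of $\gamma_i$ or $\rho_i$ as one operation. Under Assumptions 1 and 2, Algorithm 1 solves Problem 2 in $O(n)$ operations. Every deterministic algorithm for this class reads at least $n$ input numbers in the worst case.*

**Proof.** See Section 6.2.

The last result determines how far Assumption 2 can be relaxed.

**Theorem 3.** *Suppose only that Assumption 1 holds.*

(a) *Statements (i)–(iii) all hold if and only if either $\mathbf v^*\not\ge\mathbf v^-$, or*
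$$\gamma_{i+1}(\rho_i(b_{i+1}))\ge v_{i+1}^*,\qquad \rho_i(\gamma_{i+1}(f_i))\ge v_i^*,\qquad i=1,\dots,n-1.\tag{4}$$

(b) *Let $n=2$, and let $\gamma_2$ and $\rho_1$ be finite and strictly increasing on $\mathbb R$. Then (i)–(iii) hold for every choice of bounds if and only if $\gamma_2(\rho_1(t))\ge t$ and $\rho_1(\gamma_2(t))\ge t$ for all real $t$.*

**Proof.** See Section 6.3.

## 4. Examples

**Example 1** (*Compatibility cannot be dropped*). Take $n=2$, $g_2(x,y)=2y-x$, $r_1(x,y)=2x-y$, $\mathbf v^-=(0,0)$ and $\mathbf v^+=(1,1)$. The constraints give $4v_1\le2v_2\le v_1$, so only $(0,0)$ is feasible. However, $\mathbf f=(1,\frac12)$, $\mathbf b=(\frac12,1)$ and $\mathbf v^*=(\frac12,\frac12)$. Thus (ii) and (iii) fail. With $\mathbf v^-=(\frac12,\frac12)$, statement (i) fails. These data satisfy Assumption 1 and all the hypotheses printed in [1].

**Example 2** (*Attainment cannot be dropped*). Take $n=2$ and $r_1\equiv-1$. Let $g_2(x,y)=-1$ if $y<x+1$, and $g_2(x,y)=1$ otherwise. Then $\gamma_2(x)=x+1$ and $\rho_1(y)=+\infty$ for real arguments, so Assumption 2 holds. For $\mathbf v^-=(0,0)$ and $\mathbf v^+=(0,1)$, the feasible set is $\{0\}\times[0,1)$, which has no greatest element.

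**Example 3** (*The vehicle problem*). Use the squared speeds $w_i=v_i^2$ as variables, with constraints
$$c_iw_i+\beta_i\le w_{i+1}\le c_iw_i+\alpha_i,\qquad c_i>0,\quad\beta_i\le\alpha_i .$$
Then $\gamma_{i+1}(x)=c_ix+\alpha_i$ and $\rho_i(y)=(y-\beta_i)/c_i$, and the suprema are attained. Assumption 2 holds because
$$\gamma_{i+1}(\rho_i(y))=y+\alpha_i-\beta_i,\qquad\rho_i(\gamma_{i+1}(x))=x+(\alpha_i-\beta_i)/c_i .$$
The case $c_i=1$, $\alpha_i<0$ describes a climb too steep to hold speed. It violates superiority but is covered by Theorem 1.

Problem 1 is the case $c_i=1$, $\alpha_i=u_B$, $\beta_i=l_B$. The bounds are $w_1^\pm=v_s^2$, $w_n^\pm=v_f^2$, and $w_i^-=0$, $w_i^+=\bar v_i^2$ at interior samples. The objective $\sum_i(\sqrt{w_i}+\sqrt{w_{i+1}})^{-1}$, extended by $+\infty$ outside the nonnegative orthant, is nonincreasing. All iterates are nonnegative, and their square roots are the iterates of Algorithm 1 of [1]. Hence Problem 1 is feasible exactly when the output has the prescribed initial and final speeds, and in that case the output is optimal.

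## 5. Conclusions

Under attainment and compatibility, the main theorem of [1] follows from two facts. Each pass bounds every feasible vector from above. On each pair of consecutive samples, the output is the minimum of a full acceleration step and a full braking step, and this minimum satisfies both constraints.

## 6. Proofs

### 6.1. Proof of Theorem 1

*Step 1: every feasible $\mathbf v$ satisfies $\mathbf v\le\mathbf v^*$.* We have $v_1\le v_1^+=f_1$. If $v_i\le f_i$, then (1), (3) and monotonicity give
$$v_{i+1}\le\gamma_{i+1}(v_i)\wedge v_{i+1}^+\le\gamma_{i+1}(f_i)\wedge v_{i+1}^+=f_{i+1}.$$
Hence $\mathbf v\le\mathbf f$. The same induction from the other end gives $\mathbf v\le\mathbf b$.

*Step 2: if $\mathbf v^*\ge\mathbf v^-$, then $\mathbf v^*$ is feasible.* The vectors $\mathbf f$, $\mathbf b$ and $\mathbf v^*$ all lie between $\mathbf v^-$ and $\mathbf v^+$, so only (3) remains to be checked. Fix $i<n$ and write $\gamma=\gamma_{i+1}$, $\rho=\rho_i$. By definition,
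$$v_i^*=f_i\wedge\rho(b_{i+1})\wedge v_i^+,\qquad v_{i+1}^*=\gamma(f_i)\wedge v_{i+1}^+\wedge b_{i+1}.$$
Since $f_i\le v_i^+$ and $b_{i+1}\le v_{i+1}^+$, the upper bounds cancel:
$$v_i^*=f_i\wedge\rho(b_{i+1}),\qquad v_{i+1}^*=\gamma(f_i)\wedge b_{i+1}.\tag{5}$$
A nondecreasing map on $\bar{\mathbb R}$ commutes with the minimum of two numbers. Therefore, by Assumption 2,
$$\begin{aligned}
\gamma(v_i^*)&=\gamma(f_i)\wedge\gamma(\rho(b_{i+1}))\ \ge\ \gamma(f_i)\wedge b_{i+1}=v_{i+1}^*,\\
\rho(v_{i+1}^*)&=\rho(\gamma(f_i))\wedge\rho(b_{i+1})\ \ge\ f_i\wedge\rho(b_{i+1})=v_i^* .
\end{aligned}\tag{6}$$
This is (3).

If a feasible $\mathbf v$ exists, Step 1 gives $\mathbf v^-\le\mathbf v\le\mathbf v^*$. Together with Step 2, this proves (i) and (iii). Statement (ii) follows from (iii) and the monotonicity of $J$. ∎

### 6.2. Proof of Theorem 2

Algorithm 1 is correct by Theorem 1. It uses $2n-2$ evaluations, $3n-2$ minima and $n$ final comparisons.

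For the lower bound, which is the input-reading argument of [1], take $g_i\equiv r_i\equiv-1$, $v_i^-=0$ and $v_i^+=1$ for all $i$. This instance is feasible, and changing any single $v_i^+$ to $-1$ makes it infeasible. All these instances satisfy both assumptions. A correct algorithm must therefore read every $v_i^+$. ∎

### 6.3. Proof of Theorem 3

(a) Step 1, identity (5) and the first equality in each line of (6) do not use Assumption 2. If $\mathbf v^*\not\ge\mathbf v^-$, Step 1 shows that the problem is infeasible, so (i)–(iii) hold.

If $\mathbf v^*\ge\mathbf v^-$, Step 1 shows that (i)–(iii) hold exactly when $\mathbf v^*$ satisfies (3). By (5), we always have $\gamma(f_i)\ge v_{i+1}^*$ and $\rho(b_{i+1})\ge v_i^*$. The first equalities in (6) therefore show that (3) for $\mathbf v^*$ is equivalent to (4).

(b) Sufficiency is Theorem 1. For necessity, write $\gamma=\gamma_2$ and $\rho=\rho_1$, and suppose that $\gamma(\rho(q))<q$ for some real $q$. Choose $p>\rho(q)$ and $\mathbf v^+=(p,q)$. By (5),
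$$\mathbf v^*=(\rho(q),\ \gamma(p)\wedge q).$$
Both $\gamma(p)$ and $q$ exceed $\gamma(\rho(q))$, so (4) fails. With $\mathbf v^-=\mathbf v^*$, part (a) shows that (i)–(iii) do not all hold. The other inequality follows by exchanging the two coordinates. ∎
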